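# An Approximate Alternating Direction Method of Multipliers with Optimal Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckstein and Yao proved that the alternating direction method of multipliers (ADMM) converges for an arbitrary constraint matrix when both subproblems are stopped by relative tests on subgradients. Under the same assumptions, and with the same subproblems, we give an accelerated method. It finds an $\epsilon$-KKT point after $O\big((R/\epsilon)\min\{\sqrt{\log\log(\Lambda+4)},\,R/\epsilon\}\big)$ subproblem solves, where $R$ bounds the initial distance to a KKT point and $\Lambda$ measures the size of exact subproblem solutions. Neither quantity need be known. We prove a matching lower bound, including the factor $\sqrt{\log\log\Lambda}$, for deterministic methods that ask their solvers for polynomial accuracy and certify their answers by solver output. Even with arbitrary accuracy, no bound independent of $\Lambda$ can be better than order $R^2/\epsilon^2$. We also show that summable subgradient errors alone do not make the ADMM converge, which settles a case left open by Eckstein and Yao.

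## 1 Introduction

Let $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ be closed, proper and convex, and let $M$ be any $m\times n$ matrix. We study

$$\min_{x}\ f(x)+g(Mx),\tag{1}$$

usually in the split form

$$\min\ f(x)+g(z)\quad\text{s.t.}\quad Mx=z.\tag{P}$$

For a penalty $c>0$, an ADMM iteration is

$$x^{k+1}\in\arg\min_x\big\{f(x)+\langle p^k,Mx\rangle+\tfrac c2\|Mx-z^k\|^2\big\}\tag{2}$$

$$z^{k+1}=\arg\min_z\big\{g(z)-\langle p^k,z\rangle+\tfrac c2\|Mx^{k+1}-z\|^2\big\}\tag{3}$$

$$p^{k+1}=p^k+c(Mx^{k+1}-z^{k+1}).\tag{4}$$

An iterative solver for (2) or (3) can typically report a subgradient at its current point, but not the distance to a minimizer. Eckstein and Yao [7] showed that subgradients are enough. Their most general relative-error result, [7, Proposition 39], allows any $M$ and errors in both subproblems. If all inner loops terminate, the multipliers and objective values converge and all limit points are KKT points. Two further cases cover inner loops that run forever. The algorithm may have to return to a subproblem it has already left, and no rate is stated. Summing [7, (104)] gives a best-iterate bound of order $1/\sqrt k$ on $\|Mx^{k+1}-z^k\|$.

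Later work has extended this theory in several ways. Xie [19] gave further relative-error variants. Adona, Gonçalves and Melo [1] and Alves and Geremia [2] proved pointwise $O(1/\sqrt k)$ rates with one inexact subproblem. Their ergodic $O(1/k)$ rates concern a weaker residual, defined by $\varepsilon$-subgradients; see also [5]. Svaiter [17] allowed relative errors in both steps of Douglas-Rachford splitting, which corresponds to $M=I$.

With exact subproblems, Halpern acceleration gives a pointwise $O(1/k)$ rate [16, 23]. Jiang and Yoon [10] obtain this rate under a relative error condition on the resolvent of a single operator. The result closest to ours is the inexact accelerated ADMM of Yang, Lan, Hou, Liang and Toh [20]. It has an $O(1/k)$ rate when both subproblems are strongly convex and the errors follow a prescribed schedule with $\sum_k k^2\epsilon_k^2<\infty$. These inexact accelerated results use the fact that a small residual places the trial point near the exact solution. That fact is not available in the setting of [7], where (2) need not be strongly convex.

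We determine what acceleration is possible in that setting. Our algorithm uses the subproblems (2) and (3) without proximal terms. It stops each by its own relative test, never returns to one, and has only finite inner loops. It reaches accuracy $\epsilon$ after

$$O\left(\frac R\epsilon\,\min\Big\{\sqrt{\log\log(\Lambda+4)},\ \frac R\epsilon\Big\}\right)\tag{5}$$

subproblem solves (Proposition 9). The number $\Lambda$ does not depend on the solvers, and it is finite if, for example, (1) has a bounded solution set. The points reported by the algorithm have the convergence properties listed above (Proposition 10). When $M=I$, the bound is $O(R/\epsilon)$, and both errors may be proportional to the target residual.

Section 2 describes the solvers, and Section 3 develops the algorithm. Section 4 shows that (5) is optimal in a precise sense, and that the form of the stopping test for (2) is needed. We count subproblem solves, not the iterations inside them. We have not optimized the constants or carried out numerical tests.

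As in [7], the following holds throughout.

**Assumption 1.** *There is a KKT point of (P), meaning a triple $(x^*,z^*,p^*)$ with $-M^\top p^*\in\partial f(x^*)$, $p^*\in\partial g(z^*)$ and $Mx^*=z^*$.*

## 2 Modeling Subproblem Solvers and Approximate Solutions

Our model of the solvers combines Assumptions 2, 3 and 35 of [7].

**Assumption 2.** *There are mappings $\mathcal F$ and $\mathcal G$ with the following properties, for all values of their arguments. For each $l\ge1$, the pair $(x,y_1)=\mathcal F(p,z,c,\bar x,l)$ satisfies*

$$y_1\in\partial f(x)+M^\top\big(p+c(Mx-z)\big).\tag{6}$$

*As $l\to\infty$, $x$ stays bounded and $y_1\to0$. For each $l\ge1$, the pair $(\tilde z,y_2)=\mathcal G(p,x,c,\bar z,l)$ satisfies*

$$y_2\in\partial g(\tilde z)-p-c(Mx-\tilde z),\tag{7}$$

*and $y_2\to0$ as $l\to\infty$.*

The warm starts $\bar x$ and $\bar z$ may be chosen freely.

**Definition 3.** *A triple $(x,z,p)$ is an $\epsilon$-KKT point if $p\in\partial g(z)$ and there is a subgradient $\xi=y-M^\top\mu\in\partial f(x)$ with*

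$$\max\{\|y\|,\ \|p-\mu\|,\ c\|Mx-z\|\}\le\epsilon.$$

*We call $\xi$ its certificate.*

In particular, such a point has $\operatorname{dist}(-M^\top p,\partial f(x))\le(1+\|M\|)\epsilon$.

We call $s=(cz,p)$ a *state*, and write $X(s)$ for the solution set of (2) with data $(z,p)$. This closed set is nonempty, since it contains the limit points of the iterates of $\mathcal F$. Fix a starting point $(x^0,z^0,p^0)$ with state $s^0$. Let $R>0$ be any number such that some KKT point, with state $s^*$, satisfies

$$c^2\|x^0-x^*\|^2+\|s^0-s^*\|^2\le R^2.\tag{8}$$

Define

$$\Lambda=\sup\big\{c\operatorname{dist}(x^0,X(s))\ :\ \|s-s^0\|\le3R\big\}.\tag{9}$$

We allow $\Lambda=\infty$, but the next lemma excludes this in common cases.

**Lemma 4.** *We have $\Lambda<\infty$ if (a) the solution set of (1) is bounded, or (b) $M$ has full column rank, or (c) $f$ is piecewise linear-quadratic. In cases (a) and (b), any set on which $Mx$ is bounded and $f(x)$ is bounded above is itself bounded.*

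*Proof.* Suppose such a set is unbounded. Along a sequence in it that tends to infinity, $(x-x^*)/\|x-x^*\|$ has a limit point $d$ with $\|d\|=1$ and $Md=0$. Convexity and closedness give $f(x^*+\theta d)\le f(x^*)$ for all $\theta\ge0$. All these points solve (1), which contradicts both (a) and (b).

Now let $x\in X(s)$ and $\mu=p+c(Mx-z)$, so that $-M^\top\mu\in\partial f(x)$. Monotonicity gives $\langle Mx-z^*,\mu-p^*\rangle\le0$, and hence

$$c\|Mx-z^*\|\le c\|z-z^*\|+\|p-p^*\|.$$

Also $f(x)\le f(x^*)-\langle\mu,Mx-z^*\rangle$. For bounded $s$, therefore, $Mx$ is bounded and $f(x)$ is bounded above. This proves (a) and (b).

In case (c), the graph of $\partial f$ is a finite union of polyhedra [15, Proposition 12.30], and so is the graph of $X$. Consider one piece $\{(s,x):Ax+Bs\le b\}$. By Hoffman's bound [9], the distance from $x^0$ to its section at $s$, when that section is nonempty, is at most a constant times $\|(Ax^0+Bs-b)_+\|$. This is bounded for bounded $s$. $\square$

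## 3 An Accelerated Approximate ADMM Derived from Lagrangian Splitting

### 3.1 An inequality for one inexact pass

A *pass* from the state $s=(cz,p)$ consists of $(x,y_1)$ and $(\tilde z,y_2)$ satisfying (6) and (7). It is *exact* if $y_1=0$ and $y_2=0$.

We fix an $m\times n$ matrix $K$ and split the first error as

$$e=Ky_1,\qquad y=y_1-M^\top e.\tag{10}$$

The choice $K=0$ is always allowed. If $M^\top K=I$, as when $M=K=I$, then $y=0$. Define

$$\mu=p+c(Mx-z)-e,\qquad\tilde p=p+c(Mx-\tilde z)+y_2,\qquad r=\big(\tilde p-\mu,\ c(\tilde z-Mx)\big).\tag{11}$$

We call $r$ the *residual* of the pass. By substitution,

$$y-M^\top\mu\in\partial f(x),\qquad\tilde p\in\partial g(\tilde z),\tag{12}$$

$$(c\tilde z,\tilde p)=s-r+(e+y_2,\ y_2).\tag{13}$$

Thus the exact ADMM is the map $s\mapsto s-r$.

Fix $\sigma\in(0,1/60]$. Given $\tau,B>0$, we use the tests

$$\|e\|\le\sigma\tau,\qquad\max\{B,\ c\|x-x^0\|\}\,\|y\|\le\sigma^2\tau^2,\qquad\|y_2\|\le\sigma\tau.\tag{14}$$

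The scaling by a maximum comes from [7, Algorithm 4.3.1]. The next lemma is a two-point version of the Lagrangian splitting inequality of [8, 7]. Its treatment of $e$ and $y_2$ is close to [17, Lemma 2.3].

**Lemma 5.** *Let a pass from $s$ satisfy (14) and have residual $r$. Let an exact pass from $s'$ have primal point $x'$ and residual $r'$. Then*

$$\langle s-s',r-r'\rangle-\tfrac14\|r-r'\|^2\ \ge\ -\tfrac52\sigma^2\tau^2-c\|x'-x^0\|\,\|y\|.\tag{15}$$

*Proof.* Let $\Delta$ denote a quantity of the first pass minus the same quantity of the second. Write $\Delta r=(a,b)$ and $\bar s=(cMx,\tilde p)$. By (12) and the monotonicity of $\partial f$ and $\partial g$,

$$\langle\Delta\bar s,\Delta r\rangle=c\langle\Delta\tilde p,\Delta\tilde z\rangle-c\langle M\Delta x,\Delta\mu\rangle\ge-c\langle x-x',y\rangle.$$

From (11), $\Delta s-\Delta\bar s=(a+b-e-y_2,\ b-y_2)$. Therefore

$$\begin{aligned}\langle\Delta s-\Delta\bar s,\Delta r\rangle&=\tfrac12\|\Delta r\|^2-\langle e,a\rangle+\tfrac12\|a+b\|^2-\langle y_2,a+b\rangle\\&\ge\tfrac14\|\Delta r\|^2-\|e\|^2-\tfrac12\|y_2\|^2.\end{aligned}$$

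Add the two inequalities, use $\|x-x'\|\le\|x-x^0\|+\|x'-x^0\|$, and apply (14). $\square$

Any KKT point gives an exact pass from $s^*$ with residual zero. Writing $\rho^*=c\|x^*-x^0\|$, we obtain

$$\|s-\tfrac12r-s^*\|^2\le\|s-s^*\|^2+\sigma^2\tau^2\big(\tfrac52+\rho^*/B\big).\tag{16}$$

Convergence needs only comparisons with a fixed KKT point, as in (16). Acceleration needs (15) at other states, where $\|x'\|$ is unknown and may be very large. This is how $\Lambda$ enters.

### 3.2 Background: the dual Halpern iteration

Given a length $T\ge1$ and a state $s_1$, set $t_0=s_1$ and

$$t_i=s_i-\tfrac12r_i\quad(1\le i\le T),\qquad s_{i+1}=s_i+\frac{T-i}{T-i+1}\,(t_i-t_{i-1})\quad(1\le i<T).\tag{17}$$

When $s_i\mapsto t_i$ is a nonexpansive map, this is the Dual-OHM method of Yoon, Kim, Suh and Ryu [21]. Its resistance to noise has been studied in [22, 11]. In particular, Lee [11] bounds the effect of additive errors on such iterations by a factor of order $\log T$. The next lemma adapts the argument of [21] to arbitrary vectors $r_i$. It shows that errors of the form (15) do not accumulate.

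**Lemma 6.** *Let (17) hold. Then each $s_i$ is a convex combination of $t_0,\dots,t_{i-1}$. Moreover, suppose that a vector $r'$ and a number $\delta$ satisfy*

$$D_i:=\langle s_i-s_T,r_i-r'\rangle-\tfrac14\|r_i-r'\|^2\ge-\delta\qquad(1\le i\le T).$$

*Then $\langle r',s_1-t_T\rangle\ge T\big(\tfrac14\|r'\|^2-\delta\big)$.*

*Proof.* Put $\nu_i=T-i+1$ and $\theta_i=1-1/\nu_i$. The $\theta_i$ decrease, and summation gives

$$s_{i+1}=(1-\theta_1)t_0+\sum_{1\le j<i}(\theta_j-\theta_{j+1})t_j+\theta_it_i.$$

This proves the first claim.

For the second, let $v_i=r_i/4$, $v=r'/4$, $q_i=s_i-v_i$, $q=s_T-v$ and $d_i=(s_i-t_{i-1})/2$. Define

$$U_i=\frac1{\nu_i}\langle v-d_i,\ s_i-d_i-q\rangle-\|v-d_i\|^2.$$

Then $d_1=0$ and $U_T=0$. Fix $i<T$, and put $\nu=\nu_i$ and $u=(v_i-d_i)/\nu$. From (17),

$$d_{i+1}=d_i+u,\qquad s_i-d_i=q_i+\nu u,\qquad s_{i+1}-d_{i+1}=q_i-(\nu-1)u.$$

With $a=v-d_i$ and $b=q_i-q$, it follows that

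$$U_i=\frac{\langle a,b\rangle}\nu-\langle a,a-u\rangle,\qquad U_{i+1}=\frac{\langle a-u,b\rangle}{\nu-1}-\langle a,a-u\rangle.$$

Since $\nu u-a=v_i-v$, we get $U_i-U_{i+1}=D_i/(4\nu(\nu-1))$. Now sum over $i<T$ and use $\sum_{\nu=2}^T1/(\nu(\nu-1))=1-1/T$:

$$\langle r',s_1-s_T\rangle-\tfrac{T-1}4\|r'\|^2=4TU_1\ge-(T-1)\delta.$$

Finally, add $\langle r',s_T-t_T\rangle=\tfrac14\|r'\|^2+\tfrac14\|r_T\|^2+D_T\ge\tfrac14\|r'\|^2-\delta$. $\square$

### 3.3 An algorithm with both minimizations inexact

The algorithm runs (17) in *cycles*. By Lemma 6, a cycle should end either with a small residual or far from where it began. If neither happens, the radius $B$ in (14) was too small, and we enlarge it.

---

**Algorithm 3.3.1** Accelerated inexact ADMM with relative error criteria

---

**initialization:** Choose $c>0$, $\sigma\in(0,1/60]$, $\tau_0>0$, $\beta_0>1$, $K$ and $(x^0,z^0,p^0)$. Set $s^0=(cz^0,p^0)$, $T_0=1$ and $S_{-1}=0$.

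**for** $k=0,1,2,\dots$

1. Set $T=T_k$, $\ S_k=S_{k-1}+T_k\tau_k^2$, $\ B_k=\max\{\beta_k,\sqrt{S_k}\}$ and $s_1=t_0=s^k$.
2. **for** $i=1,\dots,T$, with $(cz,p)=s_i$ and $(\tau,B)=(\tau_k,B_k)$:
   - Take $(x,y_1)=\mathcal F(p,z,c,\bar x,l)$ for $l=1,2,\dots$ **until** the first two tests in (14) hold.
   - Take $(\tilde z,y_2)=\mathcal G(p,x,c,\bar z,l)$ for $l=1,2,\dots$ **until** the third test in (14) holds.
   - Compute $\tilde p$ and $r_i$ by (11). Compute $t_i$ and, if $i<T$, $s_{i+1}$ by (17).
3. Apply the first case that holds. Unless stated otherwise, $\tau_{k+1}=\tau_k$ and $\beta_{k+1}=\beta_k$.
   - *Success:* $\|r_T\|\le\tau_k$. **Report** $(x,\tilde z,\tilde p)$ from the last pass. Set $s^{k+1}=t_T$, $\ T_{k+1}=\lceil T/2\rceil$ and $\tau_{k+1}=\tau_k/2$.
   - *Advance:* $\|t_T-s^k\|\ge T\tau_k/5$. Set $s^{k+1}=(s^k+t_T)/2$ and $T_{k+1}=2T$.
   - *Stall:* otherwise. Set $s^{k+1}=(s^k+t_T)/2$, $\ T_{k+1}=T/2$ and $\beta_{k+1}=\beta_k^2$.

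---

Both loops over $l$ are finite by Assumption 2. A cycle with $T=1$ cannot stall, because then $\|t_1-s^k\|=\|r_1\|/2$. Hence every $T_k$ is a positive integer and a power of two.

**Remark:** The tests are relative in the sense that $\tau_k$ is halved only after a residual of norm at most $\tau_k$ has been computed. No error sequence is prescribed. Tying tolerances to observed progress is familiar from augmented Lagrangian methods [6].

### 3.4 Convergence and complexity

Since $R$ is only an upper bound in (8), we may and do take $R\ge\tau_0$. Write $a_k=T_k\tau_k$.

**Lemma 7.** *For any KKT point, let $\delta_k=\sigma^2\tau_k^2(\frac52+\rho^*/B_k)$. Then*

$$\|s^{k+1}-s^*\|^2\le\|s^k-s^*\|^2+T_k\delta_k-\begin{cases}a_k^2/100&\text{if cycle $k$ advances,}\\0&\text{otherwise,}\end{cases}\tag{18}$$

*and $\|s^k-s^*\|$ converges. Furthermore, $\sum_ka_k^2\le900R^2$, and every state $s_i$ of every cycle lies within $\frac52R$ of $s^0$.*

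*Proof.* By (16), the first part of Lemma 6 and induction on $i$, both $\|s_i-s^*\|^2$ and $\|t_i-s^*\|^2$ are at most $\|s^k-s^*\|^2+i\delta_k$ in cycle $k$. This gives (18) for a success. For the other cases, also use

$$\big\|\tfrac12(s^k+t_T)-s^*\big\|^2=\tfrac12\|s^k-s^*\|^2+\tfrac12\|t_T-s^*\|^2-\tfrac14\|t_T-s^k\|^2.$$

Next, $T_k\tau_k^2/B_k\le(S_k-S_{k-1})/\sqrt{S_k}\le2(\sqrt{S_k}-\sqrt{S_{k-1}})$. So, for any $\bar k$,

$$\sum_{k\le\bar k}T_k\delta_k\le\tfrac52\sigma^2S_{\bar k}+2\sigma^2\rho^*\sqrt{S_{\bar k}}.\tag{19}$$

Now use the KKT point in (8), and let $\Phi_k=\|s^k-s^*\|^2+a_k^2/400$. An advance has $a_{k+1}=2a_k$, and any other cycle has $a_{k+1}\le a_k/2$. In all cases, (18) gives

$$\Phi_{k+1}\le\Phi_k+T_k\delta_k-\tfrac3{1600}a_k^2.$$

Let $A=\sum_{k\le\bar k}a_k^2$, so that $S_{\bar k}\le A$. Sum the last inequality, and use (19) and $2\sigma^2\rho^*\sqrt A\le(\rho^*)^2+\sigma^4A$:

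$$\big(\tfrac3{1600}-\tfrac52\sigma^2-\sigma^4\big)A\le\Phi_0+(\rho^*)^2\le\tfrac{401}{400}R^2.$$

The coefficient of $A$ exceeds $1/850$, so $A\le900R^2$.

For this KKT point, the right side of (19) is thus at most $(2250+60)R^2/3600<R^2$. Every $s_i$ is therefore within $\sqrt2R$ of $s^*$, and hence within $\frac52R$ of $s^0$. Finally, $S_k$ is bounded, so (19) shows that $\sum_kT_k\delta_k<\infty$ for every KKT point. By (18), $\|s^k-s^*\|$ converges. $\square$

For $\beta>1$, let $H(\Lambda,\beta)$ be the least integer $h\ge0$ with $\beta^{2^h}\ge\Lambda$, and put $H(\infty,\beta)=\infty$. For $\Lambda>\beta$ it equals $\lceil\log_2(\log\Lambda/\log\beta)\rceil$.

**Lemma 8.** *Cycle $k$ cannot stall if $\beta_k\ge\Lambda$ or $M^\top K=I$. Hence the total number $h$ of stalls is at most $H(\Lambda,\beta_0)$, and it is zero if $M^\top K=I$.*

*Proof.* Suppose one of the two conditions holds and the cycle is not a success. Take an exact pass from $s_T$ whose primal point $x'$ is nearest to $x^0$, and let $r'$ be its residual. This pass is used only in the proof.

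By Lemma 7 and (9), $c\|x'-x^0\|\le\Lambda$. Under either condition, each pass of the cycle therefore has $c\|x'-x^0\|\|y\|\le\sigma^2\tau_k^2$. Lemma 5 gives

$$D_i\ge-\tfrac72\sigma^2\tau_k^2\ge-\tau_k^2/256\qquad(1\le i\le T).$$

The case $i=T$ says that $\|r_T-r'\|\le\tau_k/8$. As $\|r_T\|>\tau_k$, we have $\|r'\|\ge7\tau_k/8$. Lemma 6 and the Cauchy-Schwarz inequality now yield

$$\|s^k-t_T\|\ge T\Big(\frac{\|r'\|}4-\frac{\tau_k^2}{256\|r'\|}\Big)\ge T\tau_k\Big(\frac7{32}-\frac1{224}\Big)\ge\frac{T\tau_k}5.$$

So the cycle advances. The bound on $h$ follows because each stall squares $\beta_k$. $\square$

We can now prove the main result. Denote the reported points by $(\hat x^j,\hat z^j,\hat p^j)$ for $j=0,1,\dots$. Let $\epsilon_j=2^{-j}\tau_0$, and let $N_j$ be the total number of passes made up to report $j$.

**Proposition 9.** *Under Assumptions 1 and 2, Algorithm 3.3.1 makes infinitely many reports. Report $j$ is an $\epsilon_j$-KKT point, and*

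$$N_j\le\min\left\{70\sqrt{1+h}\ \frac R{\epsilon_j},\ \ 900\,\frac{R^2}{\epsilon_j^2}\right\},\tag{20}$$

*where $h\le H(\Lambda,\beta_0)$, and $h=0$ if $M^\top K=I$. If $h$ is finite, and in particular in each case of Lemma 4, then also $N_j=o(1/\epsilon_j)$.*

*Proof.* By Lemma 7, $\tau_k\le a_k\to0$, so there are infinitely many successes. The cycle that makes report $j$ has $\tau_k=\epsilon_j$ and $\|r_T\|\le\epsilon_j$. Since $B_k\ge\tau_k$, it also has $\|y\|\le\epsilon_j$. By (11) and (12), the report is an $\epsilon_j$-KKT point.

Let $\bar k$ be that cycle. Every $k\le\bar k$ has $\tau_k\ge\epsilon_j$, so

$$N_j\le\sum_{k\le\bar k}T_k^2\le900R^2/\epsilon_j^2.$$

For the other bound, split $N_j=N_{\rm su}+N_{\rm ad}+N_{\rm st}$ according to the type of cycle. An advance increases the length by $T_k$, and any other cycle decreases it by at most $T_k/2$. Thus

$$T_{\bar k}\ge N_{\rm ad}-\tfrac12N_{\rm st}-\tfrac12(N_{\rm su}-T_{\bar k}).$$

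Since $T_{\bar k}\le N_{\rm su}$, this gives $N_{\rm ad}\le N_{\rm su}+\frac12N_{\rm st}$. Therefore

$$N_j\le2N_{\rm su}+\tfrac32N_{\rm st}=\sum_{\text{successes }k\le\bar k}\frac2{\tau_k}\,a_k+\sum_{\text{stalls }k\le\bar k}\frac3{2\tau_k}\,a_k.\tag{21}$$

The successes have $\tau_k=\epsilon_0,\dots,\epsilon_j$, and $\sum_{i\le j}\epsilon_i^{-2}\le\frac43\epsilon_j^{-2}$. By the Cauchy-Schwarz inequality and Lemma 7,

$$N_j\le\frac{30R}{\epsilon_j}\sqrt{\frac{16}3+\frac{9h}4}\le70\sqrt{1+h}\,\frac R{\epsilon_j}.$$

If $h<\infty$, then $N_{\rm st}$ is bounded in $j$. If $k(i)$ is the cycle of report $i$, then $\epsilon_jN_{\rm su}=\sum_{i\le j}2^{i-j}a_{k(i)}$. This tends to zero because $a_k\to0$. By (21), $\epsilon_jN_j\to0$. $\square$

For any $\epsilon\le\tau_0$, the first report with $\epsilon_j\le\epsilon$ has $\epsilon_j>\epsilon/2$. Taking $\beta_0=2$ therefore gives (5).

The next result holds even if $\Lambda=\infty$. Its argument for convergence of the multipliers is that of Alves and Svaiter [3]. Let $L(x,z,p)=f(x)+g(z)+\langle p,Mx-z\rangle$, and let $L^*$ be the optimal value of (P).

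**Proposition 10.** *Under Assumptions 1 and 2, the reported points have the following properties.*

1. *Both $\|M\hat x^j-\hat z^j\|$ and $|f(\hat x^j)+g(\hat z^j)-L^*|$ are $O(\epsilon_j)$.*
2. *The sequence $\{\hat p^j\}$ converges to a dual solution, and every limit point of $\{(\hat x^j,\hat z^j,\hat p^j)\}$ is a KKT point.*
3. *If $\{\hat x^j\}$ has a limit point, then $\{\hat z^j\}$ converges. This is so whenever (1) has a bounded solution set. If the solution is unique or $M$ has full column rank, the whole sequence converges to a KKT point.*

*Proof.* If cycle $k$ makes report $j$, then (13) and (14) give

$$\|(c\hat z^j,\hat p^j)-s^{k+1}\|\le(\tfrac12+\sqrt5\,\sigma)\epsilon_j\le\epsilon_j.\tag{22}$$

By Lemma 7, $\{(\hat z^j,\hat p^j)\}$ is bounded, and $\|(c\hat z^j,\hat p^j)-s^*\|$ converges for every KKT point.

Fix $(x',z')\in\operatorname{dom}f\times\operatorname{dom}g$, and let $y,\mu$ belong to the reported pass. The subgradient inequalities for (12) give

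$$f(\hat x^j)+g(\hat z^j)\le f(x')+g(z')+\langle y,\hat x^j-x'\rangle+\langle\mu,Mx'-M\hat x^j\rangle+\langle\hat p^j,\hat z^j-z'\rangle.$$

Here $\mu-\hat p^j$ and $M\hat x^j-\hat z^j$ are $O(\epsilon_j)$ by Proposition 9. So is $\langle y,\hat x^j-x'\rangle$, by (14). Hence

$$f(\hat x^j)+g(\hat z^j)\le L(x',z',\hat p^j)+O(\epsilon_j).\tag{23}$$

Take $(x',z')=(x^*,z^*)$, and also use $L(\hat x^j,\hat z^j,p^*)\ge L^*$. This proves the first claim.

Let $p'$ be a limit point of $\{\hat p^j\}$. By (23), $L(x',z',p')\ge L^*=L(x^*,z^*,p')$ for all $(x',z')$, so $(x^*,z^*,p')$ is a KKT point. If $p''$ is another limit point, it follows that $\|\hat p^j-p'\|^2-\|\hat p^j-p''\|^2$ converges. Its limit must equal both $\|p'-p''\|^2$ and $-\|p'-p''\|^2$, so $p'=p''$. Limit points of the triples are KKT points because $\partial f$ and $\partial g$ have closed graphs.

If $\{\hat x^j\}$ has a limit point, a subsequence of the triples tends to a KKT point. For that point, the convergent sequence $\|(c\hat z^j,\hat p^j)-s^*\|$ has limit zero. Finally, $M\hat x^j$ is bounded, and $f(\hat x^j)$ is bounded above because $g$ is bounded below on bounded sets. In cases (a) and (b) of Lemma 4, $\{\hat x^j\}$ is thus bounded. The remaining claims follow. $\square$

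The algorithm also takes advantage of an error bound without knowing its constant.

**Proposition 11.** *Suppose that $\Lambda<\infty$ and that, for all large $j$, some KKT point satisfies $\|(c\hat z^j,\hat p^j)-s^*\|\le\kappa\epsilon_j$. Then*

$$N_{j+1}-N_j\le84(\kappa+1)+\Lambda/\beta_0$$

*for all large $j$. In particular, $N_j=O(\log(1/\epsilon_j))$ whenever $f$ and $g$ are piecewise linear-quadratic.*

*Proof.* For large $j$ there are no more stalls, and the given $s^*$ lies within $3R$ of $s^0$ by (22) and Lemma 7. Every $x\in X(s^*)$ has $Mx=z^*$, by strict convexity of the penalty in $Mx$. We may therefore choose $x^*$ with $\rho^*\le\Lambda$.

Reports $j$ and $j+1$ are separated by a possibly empty run of advances, with doubling lengths, followed by one success. Let $T$ be the length of any of these advances, and put $\tau=\epsilon_{j+1}$. Sum (18) up to that advance and use (22):

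$$0\le4(\kappa+1)^2\tau^2+2T\sigma^2\tau^2\big(\tfrac52+\Lambda/\beta_0\big)-T^2\tau^2/100.$$

Hence $T\le\bar T:=21(\kappa+1)+\Lambda/(4\beta_0)$. A cycle longer than $\bar T$ is thus a success and halves the length. So eventually all lengths are at most $2\bar T$, and then $N_{j+1}-N_j\le4\bar T$.

Robinson's theorem [14] states that a multifunction $\Psi$ whose graph is a finite union of polyhedra has $\operatorname{dist}(w,\Psi(0))\le\kappa'\|v\|$ for all small $v$ and all $w\in\Psi(v)$. For piecewise linear-quadratic $f$ and $g$, it applies to the inverse of

$$(x,z,p)\mapsto(\partial f(x)+M^\top p)\times(\partial g(z)-p)\times\{z-Mx\}.$$

Together with Proposition 9 and Lemma 4, this verifies both hypotheses. $\square$

## 4 Lower Bounds for Subgradient-Based Methods

### 4.1 The number of subproblems

In this subsection, $c=R=1$, the starting point is the origin, and $0<\epsilon\le1/30$. An *instance* is a problem (P), of any dimension, that has a KKT point of norm at most one, together with solvers satisfying Assumption 2.

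A *method* is a deterministic procedure that is given $M$ and $\epsilon$ and makes a sequence of *calls*. In each call it chooses $\mathcal F$ or $\mathcal G$ and the arguments, including any penalty $c'>0$. It then reads the outputs for $l=1,2,\dots$ until it decides to stop.

The method *solves* the instance when it names an $\epsilon$-KKT point whose $x$ and certificate come from an output of $\mathcal F$ that it has read, so that $\xi=y_1-M^\top(p+c'(Mx-z))$. Our lower bounds concern answers certified in this way.

**Definition 12.** *A method is polynomial of degree $\gamma\ge1$ if the following holds on every instance with $\Theta:=(2+\Lambda)/\epsilon<\infty$. Each call to $\mathcal F$ has $\|p\|,\|z\|,1/c'\le\Theta^\gamma$, and ends no later than the first output with $(1+\|x\|)\|y_1\|\le\Theta^{-\gamma}$.*

Consider Algorithm 3.3.1 with $K=0$, $\sigma=1/60$, $\tau_0=1$ and $\beta_0=1/\epsilon$, stopped at the first report with $\epsilon_j\le\epsilon$. Its states have norm at most $5/2$, and $\tau_k>\epsilon/2$. By Lemmas 7 and 8, $B_k\le\max\{1/\epsilon,\Lambda^2,30\}\le\Theta^2$. Since $\Theta^{-5}\le\sigma^2\epsilon^2/4$, it is polynomial of degree 7. By (20), its number of calls is

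$$O\Big(\epsilon^{-1}\min\big\{\sqrt{1+H(\Lambda,1/\epsilon)},\ \epsilon^{-1}\big\}\Big).\tag{24}$$

We match this bound using a resisting oracle [12] and chains of coordinates of the kind used in [13, 18]. The additional idea is to use $\ker M$ to hide $J$ chains from the method and release them one at a time.

**Lemma 13.** *Let $J,T\ge1$ be integers with $\epsilon<1/(4T\sqrt J)$. For every method there is an instance, with polyhedral $f$ and $g$, that it does not solve within $JT$ calls. If $J=1$, then $\Lambda\le8$. If the method is polynomial of degree $\gamma$, then $\Lambda\le\epsilon^{-2(3\gamma+4)^{J-1}}$.*

*Proof.* **The problems.** Let $N=JT$, $m=3N$ and $\alpha=(2N)^{-1/2}$. Write $x=(u,w)\in\mathbb R^m\times\mathbb R^J$ and $Mx=u$. We will choose orthonormal vectors $v_{j,i}\in\mathbb R^m$, for $1\le j\le J$ and $1\le i\le2T$, and numbers $1=\lambda_1\le\dots\le\lambda_J\le\infty$. Put

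$$U_j=\operatorname{span}\big(\{v_{j,1}\}\cup\{v_{j,2i}-v_{j,2i+1}:1\le i<T\}\big),\qquad V_j=\operatorname{span}\{v_{j,2i-1}-v_{j,2i}:1\le i\le T\}.$$

Let $g$ be the indicator function of $\sum_jV_j$. Let $f(u,w)=\alpha\sum_j\langle v_{j,1},u\rangle$ on the cone

$$C=\Big\{(u,w):\ u\in\textstyle\sum_jU_j,\ \ w\ge0,\ \ \langle v_{j,1},u\rangle+w_j/\lambda_j\ge0\ \text{ for all }j\Big\},$$

and let $f=+\infty$ elsewhere.

The unit vector $p^*=-\alpha\sum_{j,i}v_{j,i}$ is orthogonal to every $V_j$, and $f(u,w)=-\langle p^*,u\rangle$ on $C$. So $(0,0,p^*)$ is a KKT point.

Subproblem (2) has a solution for any penalty. For penalty one, its $u$-part is the projection of $z-p-\alpha\sum_jv_{j,1}$ onto the polyhedral cone $MC$. We may take $w_j=\lambda_j|\langle v_{j,1},u\rangle|$ if $\lambda_j<\infty$, and $w_j=0$ otherwise. For $\|(z,p)\|\le3$ we have $\|u\|\le3\sqrt2+1$. Therefore

$$\Lambda\le8\max\{\lambda_j:\lambda_j<\infty\}.\tag{25}$$

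**The outputs.** Divide the first $N$ calls into $J$ stages of $T$ calls. At the start of stage $k$, let $\lambda_k$ be the largest index $l$ read so far from $\mathcal F$, or 1 if there is none.

The *center* of a call is $b=z-p/c'$ for $\mathcal F$, and $b=Mx+p/c'$ for $\mathcal G$. At the $i$th call of stage $k$, choose $v_{k,i}$ orthogonal to all vectors already chosen and to all centers so far, including the current one. At the end of the stage, choose $v_{k,T+1},\dots,v_{k,2T}$ in the same way. The dimension $3N$ is enough for this.

A call to $\mathcal G$ receives the exact answer, which is the projection of $b$ onto $\sum_jV_j$, with $y_2=0$. A call to $\mathcal F$ in stage $k$ receives, at index $l$,

$$u=\operatorname{proj}_{U_1+\dots+U_k}\Big(b-\frac\alpha{c'}\sum_{j\le k}v_{j,1}\Big),\qquad w_j=\begin{cases}\lambda_j|\langle v_{j,1},u\rangle|&j\le k\\0&j>k,\end{cases}\qquad y_1=(0,-\chi/l).\tag{26}$$

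Here $\chi_j=1$ for $j>k$ and $\chi_j=0$ otherwise. If the same arguments and index have been read before, we repeat the earlier output instead, so that $\mathcal F$ is a mapping. Both projections depend only on vectors already chosen, because $b$ is orthogonal to $v_{k,i}$ and to all later vectors.

We check that (26) satisfies (6). Clearly $(u,w)\in C$. The claimed subgradient of $f$ is $\xi=(\zeta,-\chi/l)$, where $\zeta=c'(b-u)$. We have

$$\zeta-\alpha\sum_{j\le k}v_{j,1}\ \perp\ U_1+\dots+U_J.\tag{27}$$

For the first $k$ subspaces this is the projection property. For the others it follows from the choice of later vectors. For $(u',w')\in C$, therefore,

$$\begin{aligned}f(u',w')-f(u,w)-\langle\xi,(u'-u,w'-w)\rangle&=\sum_{j>k}\Big(\alpha\langle v_{j,1},u'\rangle+\frac{w_j'}l\Big)\\&\ge\sum_{j>k}\Big(\frac1l-\frac\alpha{\lambda_j}\Big)w_j'.\end{aligned}$$

This is nonnegative for every index that is read, since then $\lambda_j\ge l$ for $j>k$.

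At any time in stage $k$, we can *complete* the construction as follows. Choose the remaining vectors as above, and set $\lambda_j=\infty$ for $j>k$. Keep all outputs already read, and keep the outputs of the current call for all $l$. Let every other output be an exact solution with zero subgradient. The result is an instance consistent with the history, and it has $\Lambda\le8\lambda_k$ by (25). We complete after $N$ calls, or earlier if the method halts or a call never ends.

**No output is a certificate.** Take an output (26) from stage $k$, and let $\omega=\sum_{i=1}^{2T}(-1)^{i+1}v_{k,i}$. Then $\omega\in V_k$ and $\omega+v_{k,2T}\in U_k$. Both $b$ and $u$ are orthogonal to $v_{k,2T}$, so (27) gives $\langle\omega,\zeta\rangle=\alpha$.

Suppose $\xi$ certified an $\epsilon$-KKT point with multiplier $p'$. Then $\|\zeta+p'\|\le2\epsilon$. Also $p'\perp V_k$, because $p'$ is a subgradient of $g$. Hence

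$$\alpha=\langle\omega,\zeta+p'\rangle\le2\epsilon\sqrt{2T}.$$

This says that $\epsilon\ge1/(4T\sqrt J)$, a contradiction.

**The size of $\Lambda$.** For $J=1$, use (25). Now let the method be polynomial of degree $\gamma$, and put $\Theta_k=10\lambda_k/\epsilon$. For a call to $\mathcal F$ in stage $k$, apply Definition 12 to the instance obtained by completing at that call. This instance has $\Theta\le\Theta_k$. So the outputs (26) satisfy

$$\|u\|\le3\Theta_k^{2\gamma},\qquad1+\|x\|\le\Theta_k^{2\gamma+1},\qquad\|y_1\|\le\sqrt J/l\le\Theta_k/l.$$

The index $l=\lceil\Theta_k^{3\gamma+2}\rceil$ exceeds $\lambda_k$, so it was not read in an earlier stage. The call therefore ends by that index. Thus $\lambda_{k+1}\le2\Theta_k^{3\gamma+2}$ and $\Theta_{k+1}\le\Theta_k^{3\gamma+4}$. Since $\Theta_1\le\epsilon^{-2}$, the claim follows from (25). $\square$

**Proposition 14.** *The following hold, with instances that are linear programs.*

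1. *Every method needs more than $1/(10\epsilon)$ calls on some instance with $\Lambda\le8$.*
2. *Every method needs more than $1/(50\epsilon^2)$ calls on some instance with $\Lambda<\infty$.*
3. *For each $\gamma\ge1$ there is $C_\gamma>0$ with the following property. For every $\bar\Lambda\in[8,\infty)$, every polynomial method of degree $\gamma$ needs more than*
$$C_\gamma\,\epsilon^{-1}\min\big\{\sqrt{1+H(\bar\Lambda,1/\epsilon)},\ \epsilon^{-1}\big\}$$
*calls on some instance with $\Lambda\le\bar\Lambda$.*

*Proof.* Let $J_{\max}=\lfloor1/(25\epsilon^2)\rfloor\ge1/(50\epsilon^2)$. For $1\le J\le J_{\max}$, Lemma 13 applies with $T=\lfloor1/(5\epsilon\sqrt J)\rfloor\ge1$, and $JT\ge\max\{J,\sqrt J/(10\epsilon)\}$. The choices $J=1$ and $J=J_{\max}$ give the first two claims.

For the third, write $H=H(\bar\Lambda,1/\epsilon)$ and $a=2+\log_2(3\gamma+4)$, and take $J=\min\{1+\lfloor H/a\rfloor,J_{\max}\}$. If $J=1$, then $\Lambda\le8\le\bar\Lambda$. If $J\ge2$, then $a(J-1)\le H$ implies $2(3\gamma+4)^{J-1}\le2^{H-1}$. By the minimality of $H$,

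$$\Lambda\le\epsilon^{-2^{H-1}}<\bar\Lambda.$$

It remains to note that $1+\lfloor H/a\rfloor\ge(1+H)/(1+a)$. $\square$

The third claim matches (24) up to a constant, for all $\epsilon\le1/30$ and $\bar\Lambda\ge8$.

**Remark:** The restriction to polynomial methods in the third claim is needed. If $\beta_k^2$ is replaced by a faster-growing function of $\beta_k$, the proof of Proposition 9 is unchanged and the bound on $h$ improves, at the cost of tighter tolerances. The second claim shows that no such change can remove the dependence on $\Lambda$.

### 4.2 The form of the error criterion

With $K=0$, the test for (2) is quadratic in $\tau$ and is scaled by the size of $x$. We show that neither feature can be dropped for general $M$. The first result says that certifying accuracy $\epsilon$ can require tolerances of order $\epsilon^2$.

**Proposition 15.** *For each $\eta\in(0,1]$ there is an instance with the following property. A method that uses penalty one, and ends a call to $\mathcal F$ whenever $\|x\|\le2$ and $\|y_1\|\le\eta^2/2$, never solves it for $\epsilon<\eta/2$.*

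*Proof.* Let $x=(u,w)\in\mathbb R^2$ and $Mx=u$. Let $g$ be the indicator function of $\{0\}$. Let $f=\frac12(u-\eta w)^2$ for $|w|\le1$, and $f=+\infty$ otherwise. The origin is a KKT point.

For $b=z-p$, let the first output of $\mathcal F$ have $w=\operatorname{sgn}b$, with $\operatorname{sgn}0=1$, and $u=(b+\eta w)/2$. Let all other outputs be exact. If $|b|\ge\eta$, the first output is the unique exact solution. Otherwise it has $\|x\|\le2$ and satisfies (6) with $y_1=(0,\eta w(\eta-|b|)/2)$, so the call ends.

Every output that is read thus has $|u|\ge\eta/2$. An $\epsilon$-KKT point must have $z=0$ and $|u|\le\epsilon$. $\square$

Algorithm 3.1.1 of [7] is the plain ADMM with summable bounds on $\|y_1^k\|$ and $\|y_2^k\|$, without scaling. Its convergence is proved there when $f$ is strongly convex or $M$ has full column rank, and the general case is left open. The answer is negative. We use the classical fact that a stationary sequence of a convex function need not be minimizing; see [4].

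**Proposition 16.** *There is a problem (P) with finite-valued $f$ and $g$ that satisfies Assumption 1 and has the following property. For every $c>0$ and all positive tolerance sequences, there are solvers satisfying Assumption 2 for which [7, Algorithm 3.1.1], started at the origin, keeps $(z^k,p^k)=(0,0)$ for all $k$. Every KKT point, however, has $z^*=p^*=1/2$.*

*Proof.* Let $x=(u,w)\in\mathbb R\times\mathbb R^2$, $Mx=u$, and

$$f(u,w)=\max\big\{\tfrac12(u-1)^2,\ \|w\|-w_2\big\},\qquad g(z)=\tfrac12z^2.$$

For each $u$, the choice $w=0$ minimizes $f$. So all subproblems have solutions. The point $x^*=(\frac12,0,0)$, $z^*=p^*=\frac12$ is a KKT point, and $z^*$ and $p^*$ are unique.

Let $\eta_k$ be the tolerance for $\|y_1^k\|$. Choose strictly increasing numbers $\nu_k\ge\max\{1,2/\eta_k^2\}$, and set

$$x^0=0,\qquad x^k=\big(0,\ \sqrt{2\nu_k-1},\ \nu_k-1\big)\quad(k\ge1).$$

For $k\ge1$, the point $x^k$ has $\|w\|=\nu_k$ and $\|w\|-w_2=1>\frac12$. Thus $f$ is differentiable there, with $\|\nabla f(x^k)\|^2=2/\nu_k\le\eta_k^2$.

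Define $\mathcal F(0,0,c,x^{k-1},1)=(x^k,\nabla f(x^k))$, which satisfies (6) because $Mx^k=0$. Let all other outputs of $\mathcal F$ and $\mathcal G$ be exact. The algorithm warm-starts from $x^{k-1}$, so it receives and accepts $x^k$. Then (3) and (4) return $z^k=p^k=0$. $\square$
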